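\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\allowdisplaybreaks
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Psih}{\widehat\Psi}
\newcommand{\muh}{\widehat\mu}
\newcommand{\etah}{\widehat\eta}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{Exact Empirical Bayes Confidence Region with Second-order Minimax Volume in a Multivariate Fay-Herriot Model}
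\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical Bayes confidence regions for small area means are usually calibrated by letting the number $m$ of areas grow. For the multivariate Fay-Herriot model with a fully unknown covariance matrix of random effects, Ito and Kubokawa obtained a region with coverage error $o(m^{-1})$. We construct a nonrandomized region whose coverage error is zero for every $m$ and every parameter value, singular covariance matrices included. When the covariance matrix is nonsingular, the expected volume of the region is $1+\Gamma_m+o(m^{-1})$ times that of the oracle region, where $\Gamma_m$ is explicit and of order $m^{-1}$. We prove that $\Gamma_m$ is locally minimax, even among regions that are only second-order correct. Exact coverage therefore costs no volume at second order. The results extend to differences and other linear functions of small area means.
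\end{abstract}

\section{Introduction}

Survey estimates for small areas are noisy, and it is common to stabilize them through a model that links the areas. The standard area-level model is that of Fay and Herriot (1979), which Fay (1987) extended to several correlated characteristics. If its parameters were known, one would report the posterior ellipsoid for the mean of an area. We call this the oracle region. Inserting estimates of the parameters changes the coverage probability by a term of order $m^{-1}$, where $m$ is the number of areas.

\medskip
In the univariate case, work on this error goes back to Cox (1975) and Morris (1983). Analytical corrections were given by Datta, Ghosh, Smith and Lahiri (2002), Basu, Ghosh and Mukerjee (2003), Diao, Smith, Datta, Maiti and Opsomer (2014) and Yoshimori and Lahiri (2014). The parametric bootstrap gives the error $O(m^{-3/2})$; see Chatterjee, Lahiri and Li (2008) and Chen, Hirose and Lahiri (2024). Hall and Maiti (2006) reached higher powers of $m^{-1}$ by bootstrap calibration.

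\medskip
In the multivariate case, Ito and Kubokawa (2018) expanded the distribution of a Mahalanobis distance from the empirical best linear unbiased predictor. Their main theorem yields a Bartlett-type corrected ellipsoid with coverage $1-\alpha+o(m^{-1})$ at each nonsingular covariance matrix $\Psi$ of the random effects. Saegusa, Sugasawa and Lahiri (2020) gave bootstrap intervals with error $O(m^{-3/2})$ for scalar linear combinations. Neither paper guarantees coverage at a given $m$ or at a singular $\Psi$, and neither gives a lower bound for the size of a region.

\medskip
Some procedures do have finite-sample guarantees. The intervals of Burris and Hoff (2020), which build on Pratt (1963), have exact coverage conditionally on the small area mean. They do not approach the oracle interval, whose conditional coverage is not constant. Syring, Miguez and Niemi (2022) gave valid but conservative prediction intervals for the effect of a new group in a mixed model.

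\medskip
In this paper we remove the coverage error altogether and determine the best possible volume to second order. In the model of Ito and Kubokawa (2018), we construct a region $CR$ for the mean $\theta_a$ of area $a$ such that
$$
P(\theta_a\in CR)=1-\alpha,\qquad
\frac{E[\vol(CR)]}{\text{oracle volume}}=1+\Gamma_m(\Psi)+o(m^{-1}).
$$
The first equality holds for all $m$ and all parameter values (Theorem \ref{thm:exact}). The second holds for nonsingular $\Psi$ under their design conditions (Theorem \ref{thm:vol}). No region of any shape with coverage at least $1-\alpha-o(m^{-1})$ can improve on $\Gamma_m$ uniformly in a neighborhood of a parameter value (Theorem \ref{thm:lower}). Corrected ellipsoids based on the moment estimator miss this bound by a term of order $m^{-1}$ when the sampling covariance matrices are dispersed (Proposition \ref{prp:moment}).

\medskip
The construction reduces the problem to finding a function of $\theta_a$ and the other areas that has mean exactly $1-\alpha$, takes values in $(0,1)$, and is very close to the conditional coverage of the plug-in ellipsoid. We obtain the mean by applying the identity of Stein (1981) twice. The resulting correction is affine in $\Psi$, but substituting an unbiased estimator would make it unbounded. We use instead a bounded pair $(w,Z)$ with $E[Z]=\Psi E[w]$. Generating similar tests by differential operators is an idea of Wijsman (1958) and Linnik (1967). Expansions of expected length appear in Basu et al.\ (2003) and, for general prediction problems, in Kabaila and Syuhada (2009).

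\medskip
Section \ref{sec:model} describes the model and the oracle region. The exact region is constructed in Section \ref{sec:cr}, and its volume is studied in Section \ref{sec:vol}. Section \ref{sec:lin} treats linear functions of several means. Proofs are collected in the Appendix.

\section{Multivariate Fay-Herriot Model and Oracle Confidence Region}
\label{sec:model}

For $i=1,\ldots,m$, we observe a $k$-vector $y_i$ following
\begin{equation}
y_i=\theta_i+\varepsilon_i,\qquad \theta_i\sim\Nc_k(X_i\beta,\Psi),\qquad \varepsilon_i\sim\Nc_k(0,D_i),
\label{eq:model}
\end{equation}
where all $\theta_i$ and $\varepsilon_i$ are independent. The $k\times s$ matrices $X_i$ and the positive-definite matrices $D_i$ are known. The vector $\beta$ and the nonnegative-definite matrix $\Psi$ are unknown. Put $X=(X_1^\top,\ldots,X_m^\top)^\top$, $\Sigma_i=\Psi+D_i$ and $\Sigma=\diag(\Sigma_1,\ldots,\Sigma_m)$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

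A confidence region $\Cc$ for $\theta_a$ is a data-dependent subset of $\R^k$ with jointly measurable indicator. As in Ito and Kubokawa (2018), its coverage probability is taken under the joint distribution (\ref{eq:model}). Multiplying all data by $D_a^{-1/2}$ changes neither coverage probabilities nor ratios of volumes, so we assume $D_a=I_k$. Fix $\alpha\in(0,1)$, and let $q$ be the $1-\alpha$ quantile of $\chi^2_k$.

\medskip
Let $p=k(k+1)/2$, and let $E_1,\ldots,E_p$ be an orthonormal basis of the symmetric matrices. We identify $\Psi=\sum_l\psi_lE_l$ with $\psi\in\R^p$, and put $\mu=X_a\beta$ and $\eta=(\mu,\Psi)\in\R^{k+p}$. For $\Psi>0$, the posterior distribution of $\theta_a$ is $\Nc_k(\widetilde\theta_\eta(y_a),H)$, where
$$
B=(\Psi+I_k)^{-1},\qquad H=H(\Psi)=I_k-B,\qquad \widetilde\theta_\eta(y)=\mu+H(y-\mu).
$$
The oracle region is $\Cc_\eta(y_a)$, where
$$
\Cc_\eta(y)=\{\theta: T_\eta(\theta,y)\le q\},\qquad
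T_\eta(\theta,y)=(\theta-\widetilde\theta_\eta(y))^\top H^{-1}(\theta-\widetilde\theta_\eta(y)).
$$
Denote its volume by $V$. For any region $\Cc$, define the excess volume and the regret by
$$
\Ec(\Cc)=\frac{E[\vol(\Cc)]}{V}-1,\qquad
R_\eta(\Cc)=\frac1V\int_{\Cc\triangle\Cc_\eta(y_a)}\big|1-e^{\{q-T_\eta(\theta,y_a)\}/2}\big|\,d\theta .
$$
The first lemma is the Neyman-Pearson lemma written as an identity. The second evaluates the regret of an ellipsoid.

\begin{lem}\label{lem:np}
Let $f_{k+2}$ be the density of $\chi^2_{k+2}$. For every region $\Cc$ and every $\Psi>0$,
$$
\Ec(\Cc)=\frac{P(\theta_a\in\Cc)-(1-\alpha)}{2f_{k+2}(q)}+E[R_\eta(\Cc)].
$$
\end{lem}

\begin{lem}\label{lem:ell}
Suppose that, in the coordinate $z=H^{-1/2}(\theta-\widetilde\theta_\eta(y_a))$, the region $\Cc$ is $\{z:(z-b)^\top(I_k+K)^{-1}(z-b)\le q\}$, where $K$ is symmetric and $\|K\|\le1/2$. Then $R_\eta(\Cc)=\Lc(b,K)+O(|b|^3+\|K\|^3)$, where
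$$
\Lc(b,K)=\frac{|b|^2}{2}+\frac{q\{(\tr K)^2+2\tr(K^2)\}}{8(k+2)}
$$
and the implied constant depends only on $k$ and $q$.
\end{lem}

When $\eta$ moves in the direction $e=(u,\Delta)$, the standardized derivatives of the posterior mean and covariance matrix are
$$
b(e,y)=H^{-1/2}B\{u+\Delta B(y-\mu)\},\qquad K(e)=H^{-1/2}B\Delta BH^{-1/2}.
$$
Define the positive-definite matrix $W=W(\Psi)$ by $e^\top We=E[\Lc(b(e,y_a),K(e))]$, that is,
$$
e^\top We=\frac12u^\top BH^{-1}Bu+\frac12\tr(BH^{-1}B\Delta B\Delta)+\frac{q\{(\tr K(e))^2+2\tr(K(e)^2)\}}{8(k+2)}.
$$
The Fisher information for $\psi$ is $J=\sum_iJ_i$, where $(J_i)_{jl}=\frac12\tr(\Sigma_i^{-1}E_j\Sigma_i^{-1}E_l)$. The optimal excess volume will turn out to be
\begin{equation}
\Gamma_m(\Psi)=\tr(W\Omega_m),\qquad \Omega_m=\diag\big(X_a(X^\top\Sigma^{-1}X)^{-1}X_a^\top,\ J^{-1}\big).
\label{eq:Gamma}
\end{equation}
For example, if all $D_i=I_k$ and the true value of $\Psi$ is $\sigma^2I_k$, then
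$$
\Gamma_m=\frac{\tr\{X_a(X^\top X)^{-1}X_a^\top\}}{2\sigma^2}+\frac{k(k+1)}{2m\sigma^2}+\frac{qk}{4m\sigma^4}.
$$

The results on volume use the following conditions, which correspond to (H4)--(H6) of Ito and Kubokawa (2018). The result on coverage needs none of them.

\medskip
(C1)\ $k$, $s$, $\alpha$ and $X_a$ do not depend on $m$.

\smallskip
(C2)\ $\underline d\,I_k\le D_i\le\overline d\,I_k$ for positive constants $\underline d$ and $\overline d$.

\smallskip
(C3)\ $X^\top X/m$ has a positive-definite limit.

\section{Confidence Region with Exact Coverage Probability}
\label{sec:cr}

Let $\xi\sim\Nc_k(0,I_k)$. For $\Psi>0$, put
$$
F(t;v,\Psi)=P\{(\xi-\Psi^{-1}v)^\top H(\Psi)(\xi-\Psi^{-1}v)\le t\}.
$$
This is continuous and strictly increasing in $t\ge0$. Since $B=H\Psi^{-1}$, the function $F(\cdot\,;\theta-\mu,\Psi)$ is the distribution function of $T_\eta(\theta,\theta+\xi)$. For $\eta'=(\mu',\Psi')$ with $\Psi'>0$ and a measurable function $c:\R^k\to(0,1)$, let
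\begin{equation}
\Cc(y;\eta',c)=\big\{\theta: F(T_{\eta'}(\theta,y);\theta-\mu',\Psi')\le c(\theta)\big\}.
\label{eq:family}
\end{equation}
Suppose that $\eta'$ and $c$ are computed from the areas other than $a$. Given these areas and $\theta_a$, we have $y_a\sim\Nc_k(\theta_a,I_k)$. The probability integral transformation then gives
\begin{equation}
P\{\theta_a\in\Cc(y_a;\eta',c)\}=E[c(\theta_a)].
\label{eq:pit}
\end{equation}
The constant $c=1-\alpha$ gives a region of the type considered by Pratt (1963) and Burris and Hoff (2020). The choice $c(\theta)=F(q;\theta-\mu',\Psi')$ gives the plug-in ellipsoid $\Cc_{\eta'}(y_a)$. We shall perturb the second choice so that its mean is exactly $1-\alpha$. Put
\begin{equation}
h(v;\Psi)=F(q;v,\Psi)-(1-\alpha),\qquad
G(v;\Psi)=\int_0^1E\big[(\nabla h)(tv+\sqrt{1-t^2}\,\Psi^{1/2}\xi;\Psi)\big]dt,
\label{eq:G}
\end{equation}
where $\nabla$ acts on the first argument. The function $G$ is the usual solution of Stein's equation (Barbour, 1990; G\"otze, 1991).

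\begin{lem}\label{lem:stein}
We have $v^\top G(v;\Psi)-\tr\{\Psi\nabla G(v;\Psi)\}=h(v;\Psi)$. The function $G$ and each of its derivatives in $(v,\Psi)$ are bounded for $v\in\R^k$ and $\Psi$ in a compact set of positive-definite matrices.
\end{lem}

We next divide the areas, using the design only. Let $n=\lceil\sqrt m\rceil$. Among the areas other than $a$, take the $(p+n)(ks+1)$ with the smallest $\|X_i\|_F$, and arrange them in $p+n$ groups of size $ks+1$. The remaining areas other than $a$ form the main sample, with stacked data $y_M$, design matrix $X_M$ and covariance matrix $\Sigma_M=I\otimes\Psi+D_M$. We require that the main sample have at least $ks+1$ areas and that $X_M$ have rank $s$. This holds for all large $m$ under (C1)--(C3). When it fails, we define $CR$ to be the direct region $\{\theta:|\theta-y_a|^2\le q\}$.

In group $j$, choose numbers $u_{ji}$ with $\sum_iu_{ji}^2=1$ and $\sum_iu_{ji}X_i=0$. This is possible because there are only $ks$ linear constraints. Then
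$$
\zeta_j=\sum_iu_{ji}y_i\sim\Nc_k(0,\Psi+D_{(j)}),\qquad D_{(j)}=\sum_iu_{ji}^2D_i .
$$
The pilot estimator $\Psi_0$ is obtained from $n^{-1}\sum_{j=p+1}^{p+n}(\zeta_j\zeta_j^\top-D_{(j)})$ by truncating its eigenvalues to $[1/m,m]$.

\medskip
On the main sample we use generalized least squares and the quadratic unbiased estimator of Rao (1971), with weights given by the pilot. Put $\Sigma_0=I\otimes\Psi_0+D_M$, $\bar E_l=I\otimes E_l$ and
\begin{gather*}
L=X_a(X_M^\top\Sigma_0^{-1}X_M)^{-1}X_M^\top\Sigma_0^{-1},\qquad
P_0=\Sigma_0^{-1}-\Sigma_0^{-1}X_M(X_M^\top\Sigma_0^{-1}X_M)^{-1}X_M^\top\Sigma_0^{-1},\\
(J_0)_{jl}=\tfrac12\tr(P_0\bar E_jP_0\bar E_l),\qquad A_j=\tfrac12\sum_l(J_0^{-1})_{jl}P_0\bar E_lP_0 .
\end{gather*}
The Gram matrix $J_0$ is nonsingular. Indeed, the main sample admits a unit vector $u$ with $\sum_iu_iX_i=0$. Every $u\otimes x$ lies in the range of $P_0$, so $P_0(I\otimes\Delta)P_0=0$ forces $x^\top\Delta x=0$ for all $x$. Define $\etah=(\muh,\Psih)$ by
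$$
\muh=Ly_M,\qquad \widehat\psi_j=y_M^\top A_jy_M-\tr(A_jD_M).
$$
It is unbiased given $\Psi_0$, because
\begin{equation}
LX_M=X_a,\qquad A_jX_M=0,\qquad \tr(A_j\Sigma_M)=\psi_j+\tr(A_jD_M).
\label{eq:unb}
\end{equation}

Fix a smooth function $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put
$$
\chi(\Psi)=\chi_0(\|\Psi_0^{-1/2}\Psi\Psi_0^{-1/2}-I_k\|_F),\qquad g(\theta;\eta)=\chi(\Psi)G(\theta-\mu;\Psi).
$$
On the support of $\chi$ we have $\Psi_0/2\le\Psi\le3\Psi_0/2$. Products with $\chi$ are taken to be zero elsewhere. Define
\begin{gather*}
g^+=\big(g^\top,\tr(E_1\nabla g),\ldots,\tr(E_p\nabla g)\big)^\top,\\
U=(L^\top,A_1y_M,\ldots,A_py_M),\qquad \widetilde U=(L^\top,2A_1y_M,\ldots,2A_py_M),
\end{gather*}
and, for a matrix $N$ of the same size as $\Sigma_M$,
\begin{equation}
S(\theta;N)=\sum_{j,l=1}^{k+p}(U^\top N\widetilde U)_{jl}\,\frac{\partial g^+_j}{\partial\eta_l}(\theta;\etah).
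\label{eq:S}
\end{equation}
The next lemma takes the place of an asymptotic expansion of the coverage probability. It has no remainder term.

\begin{lem}\label{lem:id}
For fixed $\Psi_0$ and $N$, the function $S(\theta;N)$ is bounded in $(\theta,y_M)$. For every $\beta$ and every $\Psi\ge0$,
$$
E\big[\chi(\Psih)h(\theta_a-\muh;\Psih)+S(\theta_a;\Sigma_M)\bigm|\Psi_0\big]=0 .
$$
\end{lem}

It remains to eliminate the unknown $\Psi$ from $\Sigma_M$. The first $p$ groups serve this purpose. Let $\gamma=\min(\alpha,1-\alpha)$. Let $\varphi$ be the continuous odd function which equals $t$ on $[0,\log m]$, then decreases with slope $-\gamma$ until it reaches zero, and vanishes afterwards. Write $\varphi'$ for its right derivative. Fix unit vectors $\omega_1,\ldots,\omega_p$ such that the $\omega_j\omega_j^\top$ form a basis of the symmetric matrices, and put $t_j=\omega_j^\top\zeta_j$. Define a scalar $w$ and a symmetric matrix $Z$ by
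$$
w=\prod_{j=1}^p\varphi'(t_j),\qquad
\omega_j^\top Z\omega_j=\big\{t_j\varphi(t_j)-\omega_j^\top D_{(j)}\omega_j\,\varphi'(t_j)\big\}\prod_{l\ne j}\varphi'(t_l),\quad j=1,\ldots,p.
$$

\begin{lem}\label{lem:wz}
We have $-\gamma\le w\le1$, and $w=1$ if $\max_j|t_j|<\log m$. The matrix $Z$ is bounded, with a bound of order $(\log m)^2$ under {\rm(C1)} and {\rm(C2)}. For every $\beta$ and every $\Psi\ge0$, we have $E[Z]=\Psi E[w]$.
\end{lem}

Put $\widehat S(\theta)=S(\theta;I\otimes Z+wD_M)$ and $\rho=m^{-1}+\sup|\widehat S(\theta)|$, where the supremum is over all values of $\theta$, $y_M$ and $t_1,\ldots,t_p$. Thus $\rho$ is a finite, lower semicontinuous function of $\Psi_0$ alone. Define
\begin{equation}
\widehat c(\theta)=1-\alpha+\frac{\gamma}{\gamma+2\rho}\Big\{w\,\chi(\Psih)\,h(\theta-\muh;\Psih)+\widehat S(\theta)\Big\}.
\label{eq:c}
\end{equation}
Let $\Psi^*=\Psih$ if $\chi(\Psih)>0$ and $\Psi^*=\Psi_0$ otherwise, and let $\eta^*=(\muh,\Psi^*)$. The proposed region is
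\begin{equation}
CR=\Cc(y_a;\eta^*,\widehat c\,).
\label{eq:CR}
\end{equation}

\begin{thm}\label{thm:exact}
For every $m$, every $\beta$ and every nonnegative-definite $\Psi$,
$$
P(\theta_a\in CR)=1-\alpha .
$$
\end{thm}

\section{Second-order Expansion and Lower Bound of the Expected Volume}
\label{sec:vol}

We first show that $CR$ is very nearly an ellipsoid and that its excess volume is $\Gamma_m$.

\begin{thm}\label{thm:vol}
Assume {\rm(C1)--(C3)}, and let $\Kc$ be a compact set of positive-definite matrices. The following hold uniformly in $\beta\in\R^s$ and $\Psi\in\Kc$.

{\rm(1)}\ $\Ec(CR)=\Gamma_m(\Psi)+o(m^{-1})$.

{\rm(2)}\ For each $\epsilon>0$, with probability tending to one,
$$
\{\theta:T_{\eta^*}(\theta,y_a)\le q-m^{-1+\epsilon}\}\subset CR\subset\{\theta:T_{\eta^*}(\theta,y_a)\le q+m^{-1+\epsilon}\}.
$$
\end{thm}

The matching lower bound allows regions of arbitrary shape and asks only for second-order validity.

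\begin{thm}\label{thm:lower}
Assume {\rm(C1)--(C3)}. Let $\Uc$ be any compact neighborhood of a point $(\beta^\circ,\Psi^\circ)$ in $\R^s\times\{\Psi>0\}$. If regions $\Cc_m$ satisfy $\inf_{\Uc}P(\theta_a\in\Cc_m)\ge1-\alpha-o(m^{-1})$, then
$$
\liminf_{m\to\infty}\ \sup_{(\beta,\Psi)\in\Uc}m\{\Ec(\Cc_m)-\Gamma_m(\Psi)\}\ge0 .
$$
\end{thm}

By Theorems \ref{thm:exact} and \ref{thm:vol}, $CR$ attains equality for every $\Uc$. We now compare it with ellipsoids based on the moment estimator. Let $\widehat\beta(\Psi)$ be the generalized least squares estimator at the true $\Psi$.

\begin{prp}\label{prp:moment}
Assume {\rm(C1)--(C3)}, and fix $\beta$ and $\Psi>0$. Let $\check\eta=(\check\mu,\check\Psi)$ satisfy
$$
\check\mu=X_a\widehat\beta(\Psi)+o_p(m^{-1/2}),\qquad
\check\Psi=\frac1m\sum_{i=1}^m\{(y_i-X_i\beta)(y_i-X_i\beta)^\top-D_i\}+o_p(m^{-1/2}).
$$
Let $\Cc_m=\{\theta:(\theta-\widetilde\theta_{\check\eta}(y_a))^\top\check H^{-1}(\theta-\widetilde\theta_{\check\eta}(y_a))\le q\}$, where $\check H=H(\check\Psi)+o_p(m^{-1/2})$. If $P(\theta_a\in\Cc_m)\ge1-\alpha-o(m^{-1})$, then, for a constant $c_0>0$,
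$$
\Ec(\Cc_m)\ge\Ec(CR)+\frac{c_0}{m^3}\sum_{i,j=1}^m\|D_i-D_j\|_F^2-o(m^{-1}).
$$
\end{prp}

The region of Ito and Kubokawa (2018) with their Prasad-Rao type estimator has this form, whatever Bartlett-type factor $1+O_p(m^{-1})$ is used. We note that their coefficient $B_1$ is printed in the 2018 preprint as $-\frac12E[\tr(K_aH_a^{-1}K_a)]$, which depends on the unit of measurement. Expanding $(I_k+K_a)^{-1}$ gives $-\frac12E[\tr(K_a^2)]$ instead. None of our results uses this coefficient.

\medskip
All our results rely on normality, and those on volume are asymptotic with $k$ fixed and $\Psi$ nonsingular. For moderate $m$ or nearly singular $\Psi$, the bound $\rho$ may be large. The coverage is then still exact, but the volume need not be close to the optimum. We make no claim about numerical performance in that range.

\section{Confidence Region for Linear Functions of Small Area Means}
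\label{sec:lin}

Let $\Ac$ be a fixed finite set of areas whose $X_i$ and $D_i$ do not depend on $m$, and denote stacked quantities by the subscript $\Ac$. Consider $\tau=Q\theta_\Ac$, where $Q$ has full row rank $k_0$. Examples are $\theta_a-\theta_b$ and a single component of $\theta_a$. After a linear transformation of $\tau$, we may assume $QD_\Ac Q^\top=I_{k_0}$. Complete $Q$ to a nonsingular matrix $\bar Q=(Q^\top,Q_\perp^\top)^\top$ with $Q_\perp D_\Ac Q^\top=0$, and put
$$
y=Qy_\Ac,\qquad z=Q_\perp y_\Ac,\qquad x=(\tau^\top,z^\top)^\top .
$$
Then $y-\tau\sim\Nc_{k_0}(0,I_{k_0})$ is independent of $x$, and $x\sim\Nc(\mu,\Lambda(\Psi))$, where now
$$
\mu=(\mu_1^\top,\mu_2^\top)^\top=\bar QX_\Ac\beta,\qquad
\Lambda(\Psi)=\bar Q(I\otimes\Psi)\bar Q^\top+\diag(0,Q_\perp D_\Ac Q_\perp^\top).
$$
For $\Psi>0$, the distribution of $\tau$ given $z$ is normal with parameter
$$
\eta_z=(\mu_z,\Psi_z)=\big(\mu_1+\Lambda_{12}\Lambda_{22}^{-1}(z-\mu_2),\ \Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}\big).
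$$
Given $z$, the pair $(\tau,y)$ therefore has the structure of $(\theta_a,y_a)$, with $(k_0,\eta_z)$ in place of $(k,\eta)$. This defines $q$, $F$, $\Lc$, the oracle region and $\Ec$. Let $b(e,y_\Ac)$ and $K(e)$ be the standardized derivatives in $\eta=(\mu,\Psi)$ of the posterior mean and covariance matrix of $\tau$. Define $W$ and $\Gamma_m$ as before, with $\bar QX_\Ac$ in place of $X_a$.

We carry out the construction of Section \ref{sec:cr} on the areas outside $\Ac$, with $x$ in place of $\theta$ and $\bar QX_\Ac$ in place of $X_a$. We take
\begin{equation}
h(x-\mu;\Psi)=\chi_0(|z-\mu_2|/\log m)\,\{F(q;\tau-\mu_z,\Psi_z)-(1-\alpha)\}.
\label{eq:hlin}
\end{equation}
In $G$ we replace $\Psi^{1/2}\xi$ by $\Lambda(\Psi)^{1/2}\xi$, with $\xi$ of the dimension of $x$. In $g^+$ we replace $E_l$ by the constant matrix $\partial\Lambda/\partial\psi_l$. Formula (\ref{eq:c}) then gives a function $\widehat c(\tau,z)$, and we put $CR_\tau=\Cc(y;\eta^*_z,\widehat c(\cdot,z))$. If the areas cannot be divided as required, we use $\{\tau:|\tau-y|^2\le q\}$.

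\begin{thm}\label{thm:lin}
Theorem \ref{thm:exact}, Theorem \ref{thm:vol}{\rm(1)} and Theorem \ref{thm:lower} hold with $\tau$ and $CR_\tau$ in place of $\theta_a$ and $CR$.
\end{thm}

\section{Appendix: proofs}

We use Stein's identity in the following form. If $x\sim\Nc(\mu,\Lambda)$ with $\Lambda\ge0$, and $g$ is a smooth vector field which, with its first derivatives, grows at most polynomially, then $E[(x-\mu)^\top g(x)]=E[\tr\{\Lambda\nabla g(x)\}]$. The letter $C$ denotes positive constants that do not depend on $m$, $\beta$ or $\Psi\in\Kc$.

\subsection{Proof of Lemma \ref{lem:np}}

The formula for the volume of an ellipsoid shows that the posterior density is
\begin{equation}
\pi(\theta\mid y_a)=2f_{k+2}(q)V^{-1}e^{\{q-T_\eta(\theta,y_a)\}/2}.
\label{eq:post}
\end{equation}
The function $1-e^{(q-T_\eta)/2}$ is nonpositive on $\Cc_\eta(y_a)$ and positive elsewhere. Hence
\begin{align*}
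R_\eta(\Cc)&=\frac1V\int(1_{\Cc}-1_{\Cc_\eta(y_a)})(1-e^{(q-T_\eta)/2})\,d\theta\\
&=\frac{\vol(\Cc)}V-1-\frac{P(\theta_a\in\Cc\mid y_1,\ldots,y_m)-(1-\alpha)}{2f_{k+2}(q)}.
\end{align*}
Taking expectations proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:ell}}

For every region,
\begin{equation}
0\le R_\eta(\Cc)\le\vol(\Cc)/V+e^{q/2}.
\label{eq:Rbound}
\end{equation}
The regret is thus bounded here, and it suffices to treat small $\epsilon=|b|+\|K\|$. Write $z=t\omega$ with $t\ge0$ and $|\omega|=1$, and let $\sigma$ be the uniform distribution on the unit sphere. Then $d\theta/V=kq^{-k/2}t^{k-1}dt\,\sigma(d\omega)$. Solving the quadratic equation of the boundary shows that the ray $\omega$ meets $\Cc$ in $[0,r(\omega)]$, where
\begin{equation}
r(\omega)=\sqrt q+b^\top\omega+\tfrac12\sqrt q\,\omega^\top K\omega+O(\epsilon^2).
\label{eq:radial}
\end{equation}
Therefore
$$
R_\eta(\Cc)=\frac{k}{q^{k/2}}\int\!\!\int_{\sqrt q}^{r(\omega)}(1-e^{(q-t^2)/2})t^{k-1}dt\,\sigma(d\omega)
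=\frac k2\int(r-\sqrt q)^2d\sigma+O(\epsilon^3).
$$
Odd moments of $\omega$ vanish, $\int(b^\top\omega)^2d\sigma=|b|^2/k$, and $\int(\omega^\top K\omega)^2d\sigma=\{(\tr K)^2+2\tr(K^2)\}/\{k(k+2)\}$. Thus
\begin{equation}
\frac k2\int\big(b^\top\omega+\tfrac12\sqrt q\,\omega^\top K\omega\big)^2d\sigma=\Lc(b,K),
\label{eq:Lsphere}
\end{equation}
which completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:stein}}

With $\phi_k$ the standard normal density,
\begin{equation}
F(t;v,\Psi)=(\det H)^{-1/2}\int_{|x|^2\le t}\phi_k(\Psi^{-1}v+H^{-1/2}x)\,dx .
\label{eq:Fint}
\end{equation}
For $\Psi$ in a compact set of positive-definite matrices, every derivative of $h$ of positive order is therefore bounded by a polynomial in $|v|$ times $e^{-|v|^2/C}$. Differentiating under the integral in (\ref{eq:G}) produces such derivatives multiplied by polynomials in $\xi$. This gives the bounds on $G$.

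Let $v_t=tv+\sqrt{1-t^2}\,\Psi^{1/2}\xi$. For $0<t<1$, Stein's identity gives
$$
\frac{d}{dt}E[h(v_t;\Psi)]=v^\top E[\nabla h(v_t;\Psi)]-t\,E[\tr\{\Psi\nabla^2h(v_t;\Psi)\}].
$$
The integral of the right side over $(0,1)$ is $v^\top G-\tr(\Psi\nabla G)$. That of the left side is $h(v;\Psi)-E[h(\Psi^{1/2}\xi;\Psi)]$. The last expectation vanishes because the oracle region has coverage $1-\alpha$. \qed

\subsection{Proof of Lemma \ref{lem:id}}

We condition on $\Psi_0$, which is independent of $(\theta_a,y_M)$. Multiplying the definition of $\widehat\psi$ by $2J_0$ gives
$$
y_M^\top P_0\bar E_lP_0y_M=\tr\{P_0\bar E_lP_0(I\otimes\Psih+D_M)\},\qquad l=1,\ldots,p.
$$
By linearity, $\bar E_l$ may be replaced by the identity matrix. If $\Psih$ is in the support of $\chi$, then $I\otimes\Psih+D_M\le\frac32\Sigma_0$. Since $P_0\Sigma_0P_0=P_0$, it follows that
\begin{equation}
|P_0y_M|^2\le\tfrac32\tr P_0,\qquad |A_jy_M|\le p\,\|J_0^{-1}\|\,\|P_0\|\,(\tr P_0)^{1/2}.
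\label{eq:Ubound}
\end{equation}
So $U$ and $\widetilde U$ are bounded in this case, and $S=0$ otherwise. With Lemma \ref{lem:stein}, this proves that $S$ is bounded.

Evaluate $g$ and $g^+$ at $(\theta_a;\etah)$. By Lemma \ref{lem:stein},
\begin{align}
\chi(\Psih)h(\theta_a-\muh;\Psih)&=(\theta_a-\muh)^\top g-\tr(\Psih\nabla g)\nonumber\\
&=\{(\theta_a-\mu)^\top g-\tr(\Psi\nabla g)\}-(\etah-\eta)^\top g^+ .
\label{eq:split}
\end{align}
Given $y_M$, the term in braces has mean zero by Stein's identity for $\theta_a$. Let $U_j$ be the $j$th column of $U$. By (\ref{eq:unb}),
$$
\etah_j-\eta_j=(y_M-X_M\beta)^\top U_j-\tr(\Sigma_M\,\partial U_j/\partial y_M^\top),\qquad j=1,\ldots,k+p.
$$
Apply Stein's identity for $y_M$, given $\theta_a$, to the vector field $g_j^+U_j$. The columns of $\widetilde U$ are the gradients of the $\etah_l$ in $y_M$, so
$$
E[(\etah_j-\eta_j)g_j^+]=E\Big[U_j^\top\Sigma_M\sum_l\widetilde U_l\frac{\partial g_j^+}{\partial\eta_l}\Big].
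$$
Summing over $j$ gives $E[(\etah-\eta)^\top g^+]=E[S(\theta_a;\Sigma_M)]$, and the lemma follows from (\ref{eq:split}). \qed

\subsection{Proof of Lemma \ref{lem:wz}}

The first assertions follow from $\varphi'\in\{1,-\gamma,0\}$ and $|t\varphi(t)|\le(1+\gamma^{-1})(\log m)^2$. The $t_j$ are independent centered normal variables with variances $\omega_j^\top(\Psi+D_{(j)})\omega_j>0$. Since $\varphi$ is Lipschitz with compact support, integration by parts gives $E[t_j\varphi(t_j)]=\omega_j^\top(\Psi+D_{(j)})\omega_j\,E[\varphi'(t_j)]$. Hence $\omega_j^\top E[Z]\omega_j=\omega_j^\top\Psi\omega_j\,E[w]$ for all $j$, which determines $E[Z]$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

The direct region is exact, so consider (\ref{eq:CR}). We have $-(1-\alpha)\le h\le\alpha$. The product $w\chi h$ lies in the same interval: this is clear for $w\ge0$, and $|w\chi h|\le\gamma$ for $w<0$. Since $|\widehat S|\le\rho$ and $\rho\ge1/m$,
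$$
1-\widehat c\ge\alpha-\frac{\gamma(\alpha+\rho)}{\gamma+2\rho}=\frac{(2\alpha-\gamma)\rho}{\gamma+2\rho}\ge\frac{\gamma}{m+2}.
$$
The same computation with $1-\alpha$ in place of $\alpha$ bounds $\widehat c$ from below. Thus, for all data and all $\theta$,
\begin{equation}
\frac{\gamma}{m+2}\le\widehat c(\theta)\le1-\frac\gamma{m+2},
\label{eq:range}
\end{equation}
and (\ref{eq:pit}) applies. The pair $(w,Z)$ is independent of $(\theta_a,y_M,\Psi_0)$, and $E[I\otimes Z+wD_M]=E[w]\Sigma_M$ by Lemma \ref{lem:wz}. Since $S(\theta;N)$ is linear in $N$, Lemma \ref{lem:id} gives
$$
E[\widehat c(\theta_a)\mid\Psi_0]=1-\alpha+\frac{\gamma E[w]}{\gamma+2\rho}\,
E\big[\chi(\Psih)h(\theta_a-\muh;\Psih)+S(\theta_a;\Sigma_M)\bigm|\Psi_0\big]=1-\alpha .
$$
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:vol}}

We start with two bounds for the region (\ref{eq:family}). It equals $\{\theta:T_{\eta'}(\theta,y)\le q_c(\theta)\}$, where $F(q_c(\theta);v',\Psi')=c(\theta)$ and $v'=\theta-\mu'$. Write $H'$ and $B'$ for the values of $H$ and $B$ at $\Psi'$, and suppose that $\sup c\le P(|\xi|\le\kappa)$. Since $\|H'\|\le1$, the triangle inequality in the definition of $F$ gives
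\begin{equation}
q_c(\theta)^{1/2}\le|H'^{1/2}\Psi'^{-1}v'|+\kappa=|B'H'^{-1/2}v'|+\kappa .
\label{eq:qc}
\end{equation}
On the other hand, $T_{\eta'}(\theta,y)^{1/2}\ge|H'^{-1/2}v'|-|y-\mu'|$. Using $(1-\|B'\|)^{-1}=1+\|\Psi'^{-1}\|$, we obtain
\begin{equation}
|\theta-\mu'|\le(1+\|\Psi'^{-1}\|)(|y-\mu'|+\kappa)\qquad\text{for all }\theta\in\Cc(y;\eta',c).
\label{eq:ball}
\end{equation}

The next lemma shows that a small change of $c$ has a negligible effect on the regret.

\begin{lem}\label{lem:pert}
Let $\Psi\in\Kc$, and let $\eta'$ and $c$ be nonrandom with
$$
|\eta'-\eta|\le m^{-2/5},\qquad \sup_\theta|c(\theta)-F(q;\theta-\mu',\Psi')|\le\delta_m=(\log m)^6/m .
$$
The following hold uniformly in $\eta$, $\eta'$ and $c$.

{\rm(1)}\ For $y_a\sim\Nc_k(\mu,\Psi+I_k)$, we have $E|R_\eta(\Cc(y_a;\eta',c))-R_\eta(\Cc_{\eta'}(y_a))|=o(m^{-1})$.

{\rm(2)}\ For each $\epsilon>0$ and all large $m$, if $|y-\mu|\le(\log m)^{1/8}$, then $\Cc(y;\eta',c)$ lies between the two sets $\{\theta:T_{\eta'}(\theta,y)\le q\pm m^{-1+\epsilon}\}$.
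\end{lem}

{\bf Proof}.\ \ Looking at the first coordinate of $\xi$ shows that $F(q;v',\Psi')\le P(\xi_1^2\le q\|H'^{-1}\|)$, which is bounded away from one. For large $m$, therefore, (\ref{eq:qc}) and (\ref{eq:ball}) hold with a constant $\kappa$. They hold both for $c$ and for the function $F(q;\cdot-\mu',\Psi')$, whose threshold is $q$.

Put $v=\theta-\mu$ and $\ell=(\log m)^{1/4}$. If $|v|\le\ell$, then (\ref{eq:Fint}) shows that the derivative of $F(\cdot\,;v',\Psi')$ is at least $C^{-1}e^{-C\ell^2}$ on $[q/2,2q]$. Since $\delta_me^{C\ell^2}\to0$,
\begin{equation}
\sup_{|v|\le\ell}|q_c(\theta)-q|\le C\delta_me^{C\ell^2}=m^{-1+o(1)}.
\label{eq:close}
\end{equation}
In the situation of part (2), both $\Cc(y;\eta',c)$ and $\Cc_{\eta'}(y)$ lie in $\{|v|\le\ell\}$ by (\ref{eq:ball}). Part (2) then follows from (\ref{eq:close}).

For part (1), let $\Yc_\theta$ be the set of $y$ such that $\theta$ belongs to exactly one of the two regions. On this set, $T_{\eta'}(\theta,y)$ lies between $q$ and $q_c(\theta)$. The probability of $\Yc_\theta$ under $\Nc_k(\theta,I_k)$ is $|c(\theta)-F(q;v',\Psi')|\le\delta_m$. Let $\pi(\theta)$ be the density of $\Nc_k(\mu,\Psi)$. The density of $y_a$ equals $\pi(\theta)\phi_k(y-\theta)/\pi(\theta\mid y)$. By (\ref{eq:post}) and Fubini's theorem, the expectation in part (1) is at most
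\begin{equation}
\frac{\delta_m}{2f_{k+2}(q)}\int\pi(\theta)\sup_{y\in\Yc_\theta}\big|e^{\{T_\eta(\theta,y)-q\}/2}-1\big|\,d\theta,
\label{eq:key}
\end{equation}
where an empty supremum is zero. For $y\in\Yc_\theta$, (\ref{eq:qc}) gives $T_{\eta'}^{1/2}\le|H'^{1/2}\Psi'^{-1}v'|+\kappa$. It follows that $|y-\mu|\le C(1+|v|)$, and hence that $|T_\eta-T_{\eta'}|\le Cm^{-2/5}(1+|v|^2)$.

If $|v|\le\ell$, this bound and (\ref{eq:close}) give $|T_\eta-q|\le m^{-1/3}$ for large $m$. This range contributes $O(m^{-1/3})$ to the integral in (\ref{eq:key}). For arbitrary $v$, the identity $\Psi^{-1}H\Psi^{-1}=\Psi^{-1}-B$ gives
$$
T_\eta(\theta,y)\le v^\top\Psi^{-1}v-v^\top Bv+C(1+|v|)+Cm^{-2/5}|v|^2,\qquad y\in\Yc_\theta .
$$
The first term cancels the exponent of $\pi(\theta)$, so the integrand in (\ref{eq:key}) is at most $Ce^{-|v|^2/C}$ for large $m$. Thus (\ref{eq:key}) is at most $C\delta_m(m^{-1/3}+e^{-\sqrt{\log m}/C})=o(m^{-1})$. \qed

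\medskip
We now prove the theorem. Call a quantity negligible if it is $O(m^{-j})$ for every $j$. We use the fact that, for each $j$, the $L^j$ norm of a polynomial of degree at most two in normal variables is at most a constant $C_j$ times its $L^2$ norm (Janson, 1997, Chapter 5).

\medskip
{\it Step 1: the estimators.} Since $\sum_i\|X_i\|_F^2=O(m)$, the $O(\sqrt m)$ areas outside the main sample contribute $O(\sqrt m)$ to this sum. Hence $X_M^\top X_M/m$ has the limit in (C3). Before truncation, the pilot estimator is unbiased with variance $O(m^{-1/2})$. By Markov's inequality, the event $\Gc_0=\{\|\Psi_0-\Psi\|\le m^{-1/8}\}$ fails with negligible probability.

On $\Gc_0$, the eigenvalues of $\Sigma_0$ are bounded away from zero and infinity, and $P_0-\Sigma_0^{-1}$ has rank $s$ and bounded norm. Therefore
$$
J_0=J+o(m),\qquad X_M^\top\Sigma_0^{-1}X_M=X^\top\Sigma^{-1}X+o(m),
$$
and the eigenvalues of these matrices are of exact order $m$. In particular, $\|L\|=O(m^{-1/2})$ and $\|A_j\|=O(m^{-1})$. Given $\Psi_0$, the estimators $\muh$ and $\widehat\psi$ are uncorrelated, with covariances $L\Sigma_ML^\top$ and $2\tr(A_j\Sigma_MA_l\Sigma_M)$. Replacing $\Sigma_M$ by $\Sigma_0$ changes these by $O(m^{-9/8})$, and turns them into $X_a(X_M^\top\Sigma_0^{-1}X_M)^{-1}X_a^\top$ and $(J_0^{-1})_{jl}$. Uniformly on $\Gc_0$, we thus have
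\begin{equation}
E[(\etah-\eta)(\etah-\eta)^\top\mid\Psi_0]=\Omega_m+o(m^{-1}),\qquad E[|\etah-\eta|^j\mid\Psi_0]=O(m^{-j/2}).
\label{eq:mom}
\end{equation}
Also on $\Gc_0$, the support of $\chi$ lies in a fixed compact set of positive-definite matrices, and the first derivatives of $g^+$ are uniformly bounded. By (\ref{eq:Ubound}), $\|U\|$ and $\|\widetilde U\|$ are $O(m^{-1/2})$ whenever $\Psih$ is in this support. Lemma \ref{lem:wz} now gives $\rho\le C(\log m)^2/m$.

\medskip
{\it Step 2: the main event.} Let $\Gc=\Gc_0\cap\{w=1\}\cap\{|\etah-\eta|\le m^{-9/20}\}$. This event is independent of $y_a$, and it fails with negligible probability by (\ref{eq:mom}) and Lemma \ref{lem:wz}. On $\Gc$ and for large $m$, we have $\chi(\Psih)=1$, $\eta^*=\etah$ and
$$
\sup_\theta|\widehat c(\theta)-F(q;\theta-\muh,\Psih)|\le 2\rho/\gamma+\rho\le\delta_m .
$$
Lemma \ref{lem:pert} therefore applies conditionally on the areas other than $a$. Its second part proves part (2) of the theorem. Its first part gives
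$$
E[R_\eta(CR)1_\Gc]=E[R_\eta(\Cc_{\etah}(y_a))1_\Gc]+o(m^{-1}).
$$
Put $e=\etah-\eta$. The ellipsoid $\Cc_{\etah}(y_a)$ has the form in Lemma \ref{lem:ell}, with $b=b(e,y_a)+O(|e|^2(1+|y_a-\mu|))$ and $K=K(e)+O(|e|^2)$. Averaged over $y_a$, its regret is $e^\top We+O(|e|^3)$. By (\ref{eq:mom}) and the Cauchy-Schwarz inequality on $\Gc_0\setminus\Gc$, we conclude that
$$
E[R_\eta(CR)1_\Gc]=\tr(W\Omega_m)+o(m^{-1}).
$$

{\it Step 3: the complement.} We always have $\|(\Psi^*)^{-1}\|\le2m$. By (\ref{eq:range}) and Markov's inequality, (\ref{eq:ball}) holds for $CR$ with $\kappa=C\sqrt m$. Since $\Sigma_M\le C\Sigma_0$ and $\Sigma_0\le(m+\overline d)I$, the matrix $L\Sigma_ML^\top$ is bounded for every value of $\Psi_0$. So $y_a-\muh$ has bounded moments, and $E[\vol(CR)^2]\le m^C$. By (\ref{eq:Rbound}) and the Cauchy-Schwarz inequality, $E[R_\eta(CR)1_{\Gc^c}]$ is negligible. Finally, $\Ec(CR)=E[R_\eta(CR)]$ by Lemma \ref{lem:np} and Theorem \ref{thm:exact}, which proves part (1). \qed

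\subsection{Proof of Theorem \ref{thm:lower}}

We extract an estimator of $\eta$ from the region and apply an information inequality. Let $\varpi_1$ be a probability density on $\R^{s+p}$ which is the square of a smooth function with compact support. Its Fisher information matrix $\mathcal I_1$ is finite. Fix $\ell>0$, and put
$$
(\beta,\psi)=(\beta^\circ,\psi^\circ)+x/\sqrt m,
$$
where $x$ has density $\varpi(x)=\ell^{-s-p}\varpi_1(x/\ell)$. For large $m$, these parameter values lie in $\Uc$. We have $\eta=\eta^\circ+e/\sqrt m$, where $e=\Xi x$ and $\Xi=\diag(X_a,I_p)$.

For $y_a=y$, use the polar coordinates $\theta=\widetilde\theta_{\eta^\circ}(y)+tH(\Psi^\circ)^{1/2}\omega$. Define the vector $d(y,\omega)$ by
$$
d(y,\omega)^\top e=b(e,y)^\top\omega+\tfrac12\sqrt q\,\omega^\top K(e)\omega\qquad\text{for all }e,
$$
with $b$ and $K$ evaluated at $\eta^\circ$. The error terms below are uniform over $x$ in the support of $\varpi$, $|y-\mu^\circ|\le\ell$, $\omega$, and the data of the other areas.

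By (\ref{eq:radial}), the ray $\omega$ meets $\Cc_\eta(y)$ in $[0,r]$, where $r=\sqrt q+d^\top e/\sqrt m+O(m^{-1})$. On the interval $\mathcal T_m=[\sqrt q-m^{-1/4},\sqrt q+m^{-1/4}]$, which contains $r$ for large $m$, we have $\partial T_\eta/\partial t=2\sqrt q+o(1)$. Hence $|1-e^{(q-T_\eta)/2}|=\{\sqrt q+o(1)\}|t-r|$ there. Put
$$
\widehat r(y,\omega)=\sqrt q-m^{-1/4}+\int_{\mathcal T_m}1\{\theta\in\Cc_m\}\,dt .
$$
Within $\mathcal T_m$, let $\lambda_+$ be the measure of the points above $r$ that belong to $\Cc_m$, and $\lambda_-$ the measure of the points below $r$ that do not. Then $\widehat r-r=\lambda_+-\lambda_-$. The integral of $|t-r|$ over these two sets is at least $(\lambda_+^2+\lambda_-^2)/2\ge(\widehat r-r)^2/2$. With the volume element in the proof of Lemma \ref{lem:ell}, we obtain
\begin{equation}
R_\eta(\Cc_m)\ge\{1-o(1)\}\frac k2\int(\widehat r-r)^2d\sigma .
\label{eq:ray}
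\end{equation}

Let $\nu$ be $k/2$ times the product of $\sigma$ and the law of $y_a$ under $\eta^\circ$, restricted to $|y-\mu^\circ|\le\ell$. Put $W_\ell=\int dd^\top\,\mathrm d\nu$. By (\ref{eq:Lsphere}), $W_\ell\to W(\Psi^\circ)$ as $\ell\to\infty$. With $W_\ell^+$ the Moore-Penrose inverse, let
$$
\widehat e=W_\ell^+\int\sqrt m\,\{\widehat r(y,\omega)-\sqrt q\}\,d(y,\omega)\,\mathrm d\nu .
$$
This is a bounded function of the areas other than $a$, and it does not involve $x$. Moreover, $d^\top\widehat e$ is the projection in $L^2(\nu)$ of $\sqrt m(\widehat r-\sqrt q)$ on the span of the components of $d$.

On $|y-\mu^\circ|\le\ell$, the densities of $y_a$ under $\eta$ and $\eta^\circ$ have ratio $1+o(1)$. Integrate (\ref{eq:ray}) over this set, and use $\{u+O(m^{-1/2})\}^2\ge(1-m^{-1/2})u^2-O(m^{-1/2})$. By the projection property,
\begin{align}
mE[R_\eta(\Cc_m)]&\ge\{1-o(1)\}E\Big[\int\{\sqrt m(\widehat r-\sqrt q)-d^\top e\}^2\,\mathrm d\nu\Big]-o(1)\nonumber\\
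&\ge\{1-o(1)\}E[(\widehat e-\Xi x)^\top W_\ell(\widehat e-\Xi x)]-o(1).
\label{eq:toest}
\end{align}

We now use the van Trees argument (Gill and Levit, 1995). Let $\dot l$ be the gradient in $x$ of the log joint density of $x$ and all the data. Under this joint law, integration by parts gives $E[(\widehat e-\Xi x)\dot l^\top]=\Xi$. Also
$$
E[\dot l\,\dot l^\top]=\mathcal I_m^\circ+\ell^{-2}\mathcal I_1+o(1),\qquad
\mathcal I_m^\circ=m^{-1}\diag(X^\top\Sigma^{-1}X,J)\big|_{\Psi=\Psi^\circ}.
$$
The matrix Cauchy-Schwarz inequality yields
$$
E[(\widehat e-\Xi x)(\widehat e-\Xi x)^\top]\ge\Xi\{\mathcal I_m^\circ+\ell^{-2}\mathcal I_1+o(1)\}^{-1}\Xi^\top .
$$
The eigenvalues of $\mathcal I_m^\circ$ are bounded away from zero and infinity, and $\Xi(\mathcal I_m^\circ)^{-1}\Xi^\top=m\Omega_m(\Psi^\circ)$. Furthermore, $m\{\Gamma_m(\Psi)-\Gamma_m(\Psi^\circ)\}\to0$ uniformly on the support of $\varpi$. By Lemma \ref{lem:np} and the hypothesis, $\Ec(\Cc_m)\ge E[R_\eta(\Cc_m)]-o(m^{-1})$ uniformly on $\Uc$. Averaging (\ref{eq:toest}) over $x$ therefore gives
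$$
\liminf_{m\to\infty}\int m\{\Ec(\Cc_m)-\Gamma_m(\Psi)\}\varpi(x)\,dx\ge-C\{\ell^{-2}+\|W_\ell-W(\Psi^\circ)\|\},
$$
with $C$ independent of $\ell$. The supremum over $\Uc$ is at least this average. Letting $\ell\to\infty$ proves the theorem. \qed

\subsection{Proof of Proposition \ref{prp:moment}}

Let $e$ consist of $X_a(\widehat\beta(\Psi)-\beta)$ and $m^{-1}\sum_i\{(y_i-X_i\beta)(y_i-X_i\beta)^\top-\Sigma_i\}$, with the summand of area $a$ removed from each. Then $e$ is centered and independent of $y_a$, and $\check\eta-\eta=e+o_p(m^{-1/2})$. Lemma \ref{lem:ell} gives
$$
mR_\eta(\Cc_m)=m\Lc(b(e,y_a),K(e))+o_p(1).
$$
The first term on the right has bounded second moments, and the left side is nonnegative. The positive part of $m\Lc-mR_\eta$ is thus uniformly integrable and tends to zero in mean. By Lemma \ref{lem:np}, $\Ec(\Cc_m)\ge\tr\{W\Cov(e)\}-o(m^{-1})$.

The covariance operator of $(y_i-X_i\beta)(y_i-X_i\beta)^\top$ is $\Delta\mapsto2\Sigma_i\Delta\Sigma_i$, which is $J_i^{-1}$. Up to $o(m^{-1})$, the only nonzero block of $\Cov(e)-\Omega_m$ is therefore
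$$
\frac1{m^2}\sum_iJ_i^{-1}-J^{-1}=\frac1{m^2}\sum_i(J_i^{-1}-mJ^{-1})J_i(J_i^{-1}-mJ^{-1}).
$$
The eigenvalues of $W$ and of the $J_i$ are bounded away from zero. Hence
$$
\tr\{W\Cov(e)\}-\Gamma_m+o(m^{-1})\ge\frac1{Cm^2}\sum_i\|J_i^{-1}-mJ^{-1}\|_F^2\ge\frac1{2Cm^3}\sum_{i,j}\|J_i^{-1}-J_j^{-1}\|_F^2 .
$$
The operator $J_i^{-1}-J_j^{-1}$ maps $I_k$ to $2(\Sigma_i^2-\Sigma_j^2)$. Since $\tr\{(\Sigma_i^2-\Sigma_j^2)(\Sigma_i-\Sigma_j)\}=\tr\{(\Sigma_i+\Sigma_j)(D_i-D_j)^2\}$, we have $\|\Sigma_i^2-\Sigma_j^2\|_F\ge2\underline d\,\|D_i-D_j\|_F$. The proposition now follows from Theorem \ref{thm:vol}(1). \qed

\subsection{Proof of Theorem \ref{thm:lin}}

{\it Coverage.} The function (\ref{eq:hlin}) has conditional mean zero given $z$ under $\Nc(\mu,\Lambda(\Psi))$. Each differentiation in $\Psi$ introduces at most one factor $z-\mu_2$, and $|z-\mu_2|\le\log m$ on the support. By (\ref{eq:Fint}), the derivatives of $h$ of order $j$ are thus $O((\log m)^j)$ for $\Psi$ in a compact set of positive-definite matrices. The proof of Lemma \ref{lem:stein} then gives $v^\top G-\tr\{\Lambda(\Psi)\nabla G\}=h$, and $G$ and its derivatives are bounded for each $m$. Since $\Lambda$ is affine, (\ref{eq:split}) holds with $x$, $\Lambda(\Psih)$ and $\Lambda(\Psi)$ in place of $\theta_a$ and the two matrices in the traces. The proofs of Lemma \ref{lem:id} and Theorem \ref{thm:exact} now give (\ref{eq:range}) and $E[\widehat c(x)]=1-\alpha$. Given $x$ and the areas outside $\Ac$, we have $y\sim\Nc_{k_0}(\tau,I_{k_0})$. The coverage probability is therefore $E[\widehat c(x)]$.

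\medskip
{\it Volume.} Formula (\ref{eq:S}) involves at most three derivatives of $h$, so Step 1 in the proof of Theorem \ref{thm:vol} gives (\ref{eq:mom}) and $\rho\le C(\log m)^5/m$. In Step 2, intersect $\Gc$ with $\{|z-\mu_2|\le(\log m)/5\}$, which fails with negligible probability. On the new event and for large $m$, the cutoff in (\ref{eq:hlin}) equals one at $\etah$, and $|\etah_z-\eta_z|\le Cm^{-9/20}\log m\le m^{-2/5}$. Lemma \ref{lem:pert} thus applies conditionally on $z$ and the areas outside $\Ac$. The expansions of $b$ and $K$ hold with $|y_\Ac-X_\Ac\beta|$ in place of $|y_a-\mu|$, so this event contributes $\Gamma_m+o(m^{-1})$ to the expected regret. In Step 3, the eigenvalues of $\Lambda(\Psi^*)$ lie in $[1/(Cm),Cm]$. Hence $\|(\Psi_z^*)^{-1}\|$ and each moment of $y-\mu_z^*$ are bounded by powers of $m$, and the complement contributes a negligible amount.

\medskip
{\it Lower bound.} The posterior distribution of $\tau$ is normal and depends on the data only through $y_\Ac$. Its mean is smooth in $(\eta,y_\Ac)$, and its covariance matrix is nonrandom, positive definite and smooth in $\eta$. These are the only properties of the target used in the proof of Theorem \ref{thm:lower}. That proof therefore applies with $(y_\Ac,\bar QX_\Ac,k_0)$ in place of $(y_a,X_a,k)$, and with the ball $|y_\Ac-X_\Ac\beta^\circ|\le\ell$. \qed

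\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Barbour, A. D. (1990). Stein's method for diffusion approximations. {\it Probab. Theory Related Fields}, 84, 297--322.
\item Basu, R., Ghosh, J. K. and Mukerjee, R. (2003). Empirical Bayes prediction intervals in a normal regression model: higher order asymptotics. {\it Statist. Probab. Lett.}, 63, 197--203.
\item Burris, K. and Hoff, P. (2020). Exact adaptive confidence intervals for small areas. {\it J. Surv. Stat. Methodol.}, 8; arXiv:1809.09159.
\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.}, 36, 1221--1245.
\item Chen, Y., Hirose, M. Y. and Lahiri, P. (2024). Impact of existence and nonexistence of pivot on the coverage of empirical best linear prediction intervals for small areas. arXiv:2410.11238.
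\item Cox, D. R. (1975). Prediction intervals and empirical Bayes confidence intervals. In {\it Perspectives in Probability and Statistics} (J. Gani, ed.), 47--55.
\item Datta, G. S., Ghosh, M., Smith, D. D. and Lahiri, P. (2002). On an asymptotic theory of conditional and unconditional coverage probabilities of empirical Bayes confidence intervals. {\it Scand. J. Statist.}, 29, 139--152.
\item Diao, L., Smith, D. D., Datta, G. S., Maiti, T. and Opsomer, J. D. (2014). Accurate confidence interval estimation of small area parameters under the Fay-Herriot model. {\it Scand. J. Statist.}, 41, 497--515.
\item Fay, R. E. (1987). Application of multivariate regression to small domain estimation. In {\it Small Area Statistics}, Wiley, 91--102.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, 74, 269--277.
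\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. {\it Bernoulli}, 1, 59--79.
\item G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. {\it Ann. Probab.}, 19, 724--739.
\item Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. {\it J. Roy. Statist. Soc. B}, 68, 221--238.
\item Ito, T. and Kubokawa, T. (2018). Corrected empirical Bayes confidence region in a multivariate Fay-Herriot model. arXiv:1804.10032. Journal version: {\it J. Statist. Plann. Inference} (2021).
\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kabaila, P. and Syuhada, K. (2009). The asymptotic efficiency of improved prediction intervals. arXiv:0901.1911.
\item Linnik, Yu. V. (1967). On the elimination of nuisance parameters in statistical problems. {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. 1.
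\item Morris, C. N. (1983). Parametric empirical Bayes inference: theory and applications. {\it J. Amer. Statist. Assoc.}, 78, 47--55.
\item Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. {\it Ann. Math. Statist.}, 34, 574--586.
\item Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. {\it J. Multivariate Anal.}, 1, 257--275.
\item Saegusa, T., Sugasawa, S. and Lahiri, P. (2020). Parametric bootstrap confidence intervals for the multivariate Fay-Herriot model. arXiv:2006.14820.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.}, 9, 1135--1151.
\item Syring, N., Miguez, F. and Niemi, J. (2022). Valid predictions of random quantities in linear mixed models. arXiv:2202.01848.
\item Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. {\it Ann. Math. Statist.}, 29, 1028--1045.
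\item Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.}, 42, 1233--1261.
\end{list}

\end{document}
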